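# The maximal deviation of the kernel codispersion map: limit laws and simultaneous confidence bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuevas, Porcu and Vallejos obtained the bias and variance of a Nadaraya–Watson cross-variogram, and the consistency of the associated codispersion coefficient, at a fixed lag. We find the limiting distribution of the largest studentized error over a compact set of nonzero lags. Neither Gaussianity nor mixing is required. We assume ergodic stationary increments with Hölder moments of all orders, a functional limit for the variogram of the continuously observed field, and an undersmoothing bandwidth that retains polynomially many pairs of sites. The limit is a Gumbel law, the law of a supremum of the functional limit, or an explicit law between the two. Under short-range dependence, the Gumbel approximation fails before the dependence is visible at any single lag. For such fields we construct a simultaneous band that has asymptotically exact coverage in all three regimes. We also give a necessary and sufficient bandwidth condition for pointwise consistency under ergodicity and mean-square continuity.

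**Keywords:** Codispersion map; Cross-variogram; Extreme values; Nadaraya–Watson estimator; Simultaneous inference

**AMS Subject Classification:** 62H11; 62G15; 62G20; 60G70

## 1. Introduction

The association between two spatial variables often changes with distance and direction. The codispersion coefficient of Matheron (1965) measures it through the correlation between increments at a given lag. Rukhin and Vallejos (2008) derived the limiting law of its sample version on a lattice. For irregular sites, Cuevas, Porcu and Vallejos (2013), hereafter CPV, introduced a kernel version. Their Theorem 3.1 expands the bias and variance of the kernel cross-variogram, and their Theorem 3.2 deduces consistency of the coefficient. They left its asymptotic distribution open. Their data analysis, moreover, interprets the peaks and troughs of a map over many lags, which calls for simultaneous statements.

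The distribution theory known to us for such estimators does not cover the maximal error across sampling regimes. Hall and Patil (1994) studied kernel covariance estimators. García-Soidán (2007) proved asymptotic normality of the kernel semivariogram under integrability conditions on higher moments. Normal limits at fixed lags under mixing were given by Guan, Sherman and Calvin (2004) and Li, Genton and Sherman (2008). Recently, Błaszczyszyn, Yogeshwaran and Yukich (2026) treated empirical covariograms under fast mixing. Hu and Dette (2026) obtained uniform rates for spatial functional covariances at a fixed spatial lag.

Simultaneous inference is better understood in neighbouring problems. Gumbel limits were proved by Bickel and Rosenblatt (1973) for densities and by Xiao and Wu (2014) for serial covariances. Gaussian approximations were developed by Kurisu, Kato and Shao (2024) for sums over single sites of a mixing field, and by Cattaneo, Feng and Underwood (2024) for dyadic data. The closest probabilistic precedent is due to Mittal and Ylvisaker (1975). They showed that correlations of logarithmic size add an independent normal shift to the Gumbel limit of a Gaussian maximum.

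This paper passes from consistency at one lag to the limit law of the maximal error of the map. Section 2 shows why pointwise theory is misleading here. Section 3 gives a sharp consistency theorem and our main result, Theorem 3.2, which also supplies the pointwise distribution sought by CPV. Section 4 constructs confidence bands, and Section 5 discusses the limits of the results.

## 2. A motivating example

CPV simulate a bivariate Gaussian Matérn field at $n$ uniform sites in a square of side $\lambda=n^{2/5}$, and use a product Epanechnikov kernel. In that setting, consider the slightly undersmoothing bandwidths
$$h=n^{-1/5}(\log n)^{-b},\qquad b>0.$$
The variance of the estimator has one term due to the sampling of pairs and another due to spatial dependence. For every $b>0$ the second is negligible. An interval that treats the pairs as independent is therefore asymptotically correct at each lag.

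One might expect the corresponding Bickel–Rosenblatt band to be correct as well. Our results show that it is correct only for $b>1/2$. Its limiting coverage is below the nominal level for $b=1/2$, and is zero for $0<b<1/2$. The band of Section 4.2 has the nominal limiting coverage for every $b>0$.

## 3. Definitions and main results

Let $Z=(X,Y)^\top$ be a random field on $\mathbb R^d$, and put
$$W_t(x)=Z(x+t/2)-Z(x-t/2),\qquad \Gamma(t)=\tfrac12\,\mathbb E\,W_t(x)W_t(x)^\top .$$
The entries of $\Gamma$ are $\gamma_X$, $\gamma_Y$ and $\gamma_{XY}$. The codispersion coefficient is $\rho=\gamma_{XY}/(\gamma_X\gamma_Y)^{1/2}$.

The field is observed at $s_1,\dots,s_n$. For an ordered pair $p=(i,i')$ with $i\ne i'$, write $t_p=s_i-s_{i'}$, $x_p=(s_i+s_{i'})/2$ and $D_p=Z(s_i)-Z(s_{i'})$. The estimators of CPV are the entries of
$$\breve\Gamma(k)=\frac12\sum_p w_p(k)D_pD_p^\top,\qquad w_p(k)=\frac{K\{(t_p-k)/h\}}{\sum_{p'}K\{(t_{p'}-k)/h\}}, \tag{1}$$
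together with the resulting ratio $\breve\rho(k)$. We assume the following.

- **(B1)** $s_i=\lambda U_i$, where the $U_i$ are i.i.d. and independent of $Z$. Their density $f$ is bounded, has bounded support, and satisfies $\int|f(u+y)-f(u)|\,du\le C|y|$.
- **(B2)** $K$ is an even, Lipschitz probability density with compact support.
- **(B3)** $\lambda\to\infty$ and $h\to0$ as $n\to\infty$.
- **(B4)** $Z$ is measurable and mean-square continuous, and its increments are jointly strictly stationary and ergodic.

Condition (B1) covers uniform sampling on polygons and convex bodies. Set
$$N=n^2h^d\lambda^{-d},\qquad \theta=\int f^2,\qquad d_K=\int K^2,\qquad N_*=\theta N/d_K .$$
The expected number of pairs used at one lag is of order $N$.

**Theorem 3.1.** *Assume (B1)–(B4) and let $k\neq0$. If $N\to\infty$, then $\breve\Gamma(k)\to\Gamma(k)$ in probability, and hence $\breve\rho(k)\to\rho(k)$ in probability when $\gamma_X(k)\gamma_Y(k)>0$. If $N\not\to\infty$, the probability that the denominator in (1) vanishes does not tend to zero.*

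CPV require higher moments, together with both $nh^d\to\infty$ and $n\lambda^{-d}\to\infty$. Only the product of these two quantities matters.

We now turn to the whole map. The target is $\varphi\{\Gamma(k)\}$ for a smooth real function $\varphi$, which covers the codispersion, the cross-variogram and the semivariograms. Let the symmetric matrix $A(t)$ be the gradient of $\varphi$ at $\Gamma(t)$, and define
$$Q_t(x)=\tfrac12W_t(x)W_t(x)^\top-\Gamma(t),\qquad \iota_t(x)=\operatorname{tr}\{A(t)Q_t(x)\},\qquad \sigma^2(t)=\mathbb E\,\iota_t(x)^2 .$$
For the codispersion of a centred Gaussian field, $\sigma=1-\rho^2$. Define also
$$g_t(x)=\frac{1}{\theta\lambda^{d}}f\Big(\frac{x+t/2}{\lambda}\Big)f\Big(\frac{x-t/2}{\lambda}\Big),\qquad R_\lambda(t)=\int g_t(x)Q_t(x)\,dx .$$
Under uniform sampling, $R_\lambda(t)$ is, up to a factor tending to one, the error of the variogram computed from the continuously observed field. It involves neither the sites nor the bandwidth.

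The further assumptions are these.

- **(C1)** The lag set $\mathcal K\subset\{t:t_d\ge0\}\setminus\{0\}$ is nonempty and compact, is the closure of its interior, and has a boundary of measure zero. On a compact neighbourhood $\mathcal K^+$, $\Gamma$ is $C^2$ and $\sigma>0$. The function $\varphi$ is $C^2$ near $\Gamma(\mathcal K^+)$.
- **(C2)** For some $\eta\in(0,1]$ and all $q\geq1$, $\|Z(t)-Z(0)\|_q\le C_q|t|^\eta$ for $|t|\le1$, where $\|\cdot\|_q$ is the $L^q$ norm. We use the continuous version of $Z$.
- **(C3)** $N\ge h^{-c}$ for some $c\in(0,1]$.
- **(C4)** For some $a_\lambda\to\infty$ with $a_\lambda=O(\lambda^{d/2})$, the process $a_\lambda R_\lambda$ converges weakly in $C(\mathcal K^+)$ to a process $R$.
- **(C5)** $h^2=o\big(a_\lambda^{-1}+\{N\log(1/h)\}^{-1/2}\big)$.

The half-space in (C1) loses nothing, because $\Gamma$ and $\breve\Gamma$ are even. We write $B=\operatorname{tr}(AR)/\sigma$. This process need not be Gaussian.

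Let $\hat A(k)$ be the gradient of $\varphi$ at $\breve\Gamma(k)$, and put
$$\hat\iota_p(k)=\operatorname{tr}\big[\hat A(k)\{\tfrac12D_pD_p^\top-\breve\Gamma(k)\}\big],\qquad \hat s^2(k)=\sum_pw_p(k)^2\,\hat\iota_p(k)^2 .$$
The maximal deviation is
$$T_n=\sup_{k\in\mathcal K}\frac{|\varphi\{\breve\Gamma(k)\}-\varphi\{\Gamma(k)\}|}{\hat s(k)} .$$
With $\Lambda=d_K^{-1}\int\nabla K\,\nabla K^\top$, let $u_n$ be the largest root of
$$2|\mathcal K|\,h^{-d}(2\pi)^{-(d+1)/2}(\det\Lambda)^{1/2}\,u^{d-1}e^{-u^2/2}=1. \tag{2}$$
Thus $u_n^2\sim2d\log(1/h)$. Finally, set
$$\kappa_n=N_*^{1/2}/a_\lambda,\qquad \tau_n=u_n\kappa_n .$$

**Theorem 3.2.** *Assume (B1)–(B4) and (C1)–(C5).*

*(a) If $\tau_n\to\tau\in[0,\infty)$, then*
$$u_n(T_n-u_n)\ \Rightarrow\ G+\log\Big[\frac1{|\mathcal K|}\int_{\mathcal K}\cosh\{\tau B(k)\}\,dk\Big],$$
*where $G$ is independent of $B$ and $\mathbb P(G\le x)=\exp(-e^{-x})$.*

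*(b) If $\tau_n\to\infty$, then $(T_n-u_n)/\kappa_n\Rightarrow\sup_{\mathcal K}|B|$.*

*(c) If $\kappa_n\to\kappa\in[0,\infty]$, then for each $k\in\mathcal K$,*
$$\frac{\varphi\{\breve\Gamma(k)\}-\varphi\{\Gamma(k)\}}{(1+\kappa_n)\,\hat s(k)}\ \Rightarrow\ \frac{\mathcal N+\kappa B(k)}{1+\kappa}.$$
*Here $\mathcal N$ is standard normal and independent of $B$, and the limit means $B(k)$ when $\kappa=\infty$.*

In particular, under these assumptions,
$$\sup_{\mathcal K}|\breve\rho-\rho|=O_P\big[\{\log(1/h)/N\}^{1/2}+a_\lambda^{-1}\big].$$
Dependence enters the pointwise law when $N\asymp a_\lambda^2$. It enters the law of the maximum already when $N\log(1/h)\asymp a_\lambda^2$. In Section 2, $\kappa_n^2\asymp(\log n)^{-2b}$ whereas $\tau_n^2\asymp(\log n)^{1-2b}$.

For the cross-variogram, the sampling term $\sigma^2/N_*$ in (c) equals $d_KA_{1,d}(k)/\{4f_1(0)N\}$ in the notation of CPV. This is half the constant printed in their Theorem 3.1. The reason is that, for $k\ne0$ and small $h$, a pair and its reversal cannot both receive weight.

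The next result verifies (C4) by standard methods. Case (i) uses the dependence measure of Wu (2005), as developed for fields by El Machkouri, Volný and Wu (2013). Case (iii) follows Dobrushin and Major (1979).

**Proposition 3.3.** *Assume (B1), (B4) and (C2). Then (C4) holds with $a_\lambda=\lambda^{d/2}$ and a centred Gaussian limit in each of the following cases.*

*(i) There are i.i.d. elements $(\xi_y)_{y\in\mathbb Z^d}$ such that, for $z\in\mathbb Z^d$, $Z(z+\cdot)-Z(z)$ is a fixed measurable function of $(\xi_{z+y})_y$. For some $b>d$ and all $q$, resampling $\xi_y$ changes $W_t(x)$ by at most $C_q(1+|x-y|)^{-b}$ in $L^q$, uniformly for bounded $t$.*

*(ii) $Z$ is centred Gaussian with a spectral density matrix $\mathsf F$. The function $|\omega|^2\operatorname{tr}\mathsf F(\omega)$ is square integrable on the unit ball, and $\operatorname{tr}\mathsf F$ is bounded outside it.*

*Condition (C4) also holds, with $a_\lambda=\lambda^{2-\beta}$ and a limit in the second Wiener chaos, in the following long-memory case.*

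*(iii) $Z$ is an invertible linear transform of two independent fractional Brownian fields with semivariogram $|t|^\beta$, where $\max(0,2-d/2)<\beta<2$.*

Case (i) includes non-Gaussian moving averages and nonlinear transforms of them, and case (ii) includes the Matérn models. All proofs are in Appendix A.

## 4. Confidence bands

### 4.1. *The extreme-value band*

The classical construction would use $\varphi\{\breve\Gamma(k)\}\pm(u_n+x_\alpha/u_n)\hat s(k)$, with $x_\alpha=-\log\{-\log(1-\alpha)\}$. By Theorem 3.2(a), its simultaneous coverage tends to
$$\mathbb E\Big[(1-\alpha)^{|\mathcal K|^{-1}\int_{\mathcal K}\cosh\{\tau B(k)\}dk}\Big].$$
This equals $1-\alpha$ when $\tau=0$, also under long memory. If $B\not\equiv0$ almost surely, it is smaller for every $\tau>0$, and by part (b) the coverage tends to zero when $\tau_n\to\infty$.

### 4.2. *A band for all three regimes*

We calibrate $T_n$ against a fixed number of modulated residual maps. This adapts the orthogonal samples of Subba Rao (2018), combined with the rank argument of Monte Carlo envelope tests (see Myllymäki et al. 2017). What has to be proved is that each modulated map reproduces both the extremes of the sampling noise and the shift caused by dependence.

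Fix $M\ge2$. Let $\chi_0=1$ and $\chi_j(x)=\sqrt2\cos(jx_1/\sqrt\lambda)$ for $1\le j<M$, where $x_1$ is the first coordinate of $x$. For $j\ge1$, define
$$E_j(k)=\sum_pw_p(k)\chi_j(x_p)\hat\iota_p(k),\qquad \hat s_j^2(k)=\sum_pw_p(k)^2\chi_j(x_p)^2\hat\iota_p(k)^2,$$
and $T_{n,j}=\sup_{\mathcal K}|E_j|/\hat s_j$. Let $T_{(m)}$ be the $m$th smallest of $T_{n,1},\dots,T_{n,M-1}$. Put $R_{\lambda,j}(t)=\int g_t\chi_jQ_t\,dx$.

- **(C6)** The processes $a_\lambda R_{\lambda,j}$, $0\le j<M$, converge jointly in $C(\mathcal K^+)$ to independent copies of a centred Gaussian process $R$.

**Theorem 4.1.** *Assume (B1)–(B4) and (C1)–(C6), and suppose that $B$ is not identically zero. Then, for $1\le m<M$ and whatever the behaviour of $\tau_n$,*
$$\mathbb P\Big(|\varphi\{\breve\Gamma(k)\}-\varphi\{\Gamma(k)\}|\le T_{(m)}\,\hat s(k)\ \text{ for all }k\in\mathcal K\Big)\longrightarrow\frac mM .$$
*Moreover, $T_{(m)}=u_n+O_P(\kappa_n+u_n^{-1})$. Condition (C6) holds in cases (i) and (ii) of Proposition 3.3.*

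For example, the largest of 19 replicates gives an asymptotic 95% band. The construction needs no estimate of the design density, of the law of $B$, or of the regime.

## 5. Discussion and conclusions

The error of a kernel codispersion map has a rough part, created by the sampling of pairs, and a continuous part, created by the finite size of the domain. Theorem 3.2 describes how their extremes combine. Theorem 4.1 turns this description into a band under short-range dependence.

Our assumptions and those of CPV are not nested. We drop their integrability conditions on moment functions and allow sparse as well as dense designs. In exchange, we use strict stationarity, ergodicity, a Lipschitz kernel and a design density of bounded variation. The limit laws also require a common bandwidth and (C1)–(C5). A nugget effect and lags tending to zero or infinity are not covered. Under long memory we obtain the limit law in every regime, but a feasible band only when $\tau_n\to0$. Finite-sample accuracy has not been studied here.

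## Appendix A. Proofs of the results in Sections 3 and 4

We write $\lesssim$ for an inequality up to a constant independent of $n$. Put $\varepsilon=N^{-1}+n^{-1}$ and $K_h=h^{-d}K(\cdot/h)$. The definition of $N$ gives
$$n^{-1}=h^{d/2}(N\lambda^d)^{-1/2}. \tag{3}$$
By (B1), for bounded $t$ and $t'$,
$$g_t(x)\lesssim\lambda^{-d}1_{\{|x|\le C\lambda\}},\qquad \int|g_t(x+y)-g_{t'}(x)|\,dx\lesssim\frac{|y|+|t-t'|}{\lambda},\qquad \int g_0=1. \tag{4}$$
Each $\chi_j\chi_l-1_{\{j=l\}}$ is a combination of cosines with periods of order $\sqrt\lambda$. Shifting each cosine by half a period and using (4) gives
$$\int g_t\chi_j\chi_l=1_{\{j=l\}}+O(\lambda^{-1/2}). \tag{5}$$

For a function $F(x,t)$, define
$$\mathsf U_kF=\frac1{\theta N}\sum_pK\Big(\frac{t_p-k}{h}\Big)F(x_p,t_p),\qquad \pi_kF=\iint K_h(t-k)g_t(x)F(x,t)\,dx\,dt .$$
Let $\mathsf U_k^*$ be the same sum over the first $n^*$ sites of the i.i.d. sequence, where $n^*$ is an independent Poisson variable with mean $n$. The pair $(x_p,t_p)$ has density $\theta\lambda^{-d}g_t(x)$. Hence, given $Z$, the means of $\mathsf U_kF$ and $\mathsf U_k^*F$ are $(1-1/n)\pi_kF$ and $\pi_kF$.

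### Three lemmas

**Lemma A.1.** *Let $F_k(x,t)$ be determined by $Z$ and vanish for $x$ outside a deterministic set $\mathcal S$ of volume at most $\vartheta\lambda^d$, where $\vartheta\lesssim1$. Suppose that $\|F_k(x,t)\|_q\lesssim1$ for every $q$, uniformly for $|t-k|\lesssim h$. Then, for every $q$,*
$$\|(\mathsf U_k-\pi_k)F_k\|_q+\|(\mathsf U_k^*-\pi_k)F_k\|_q\lesssim(\vartheta\varepsilon)^{1/2}+\varepsilon,$$
$$\|(\mathsf U_k^*-\mathsf U_k)F_k\|_q\lesssim n^{-1/4}\varepsilon^{1/2}+\varepsilon+n^{-1/2}.$$
*Suppose also that $\|F_k(x,t)-F_{k'}(x,t)\|_q\lesssim|k-k'|/h$. Then these bounds, multiplied by $h^{-\delta}$ for any fixed $\delta>0$, hold for the suprema over $\mathcal K$. Multiplied by $h^{1/3}$, they hold for the largest oscillations between lags at distance at most $h^2$. The kernel may be replaced by $K^2$.*

The support condition always holds with $\vartheta\asymp1$, since only $|x|\le C\lambda$ matters.

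*Proof.* For the pointwise bounds we use only that the kernel is nonnegative, bounded and compactly supported. Let $\mathcal E$ be a set of ordered pairs from $\{1,\dots,n'\}$. Write $K_p=K\{(t_p-k)/h\}$, and let $y_p$ be $K_pF_k(x_p,t_p)$ minus its mean given $Z$.

Expand $\mathbb E(\sum_{\mathcal E}y_p)^{2q}$ for an integer $q$, viewing each term as a multigraph with $2q$ edges. A term vanishes if one of its edges shares no vertex with the others. For the remaining terms, Hölder's inequality in $Z$ gives the bound $C\,\mathbb E\prod(z_p+\mathbb Ez_p)$, where $z_p=K_p1_{\mathcal S}(x_p)$. This expectation factorizes over connected components.

In a component with $e\ge2$ edges, choose a spanning tree and bound the other factors by constants. Integrate the leaves successively. The root edge, summed over its labels, contributes $O(|\mathcal E|\vartheta N/n^2)$. Each of the at most $e-1$ further vertices contributes $O(n'N/n^2)$. After division by $N^e$, the component therefore contributes $O(\vartheta'\varepsilon'^{\,e-1})$, where
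$$\vartheta'=\vartheta|\mathcal E|/n^2,\qquad \varepsilon'=1/N+n'/n^2.$$
There are at most $q$ components, so
$$\Big\|N^{-1}\sum_{\mathcal E}y_p\Big\|_{2q}\lesssim(\vartheta'\varepsilon')^{1/2}+\varepsilon'.$$

Apply this given $n^*$, with $n'=\max(n,n^*)$. Take for $\mathcal E$ all pairs of either sample, or the at most $2n'|n^*-n|$ pairs that belong to just one sample. We have $\|n^*-n\|_q\lesssim\sqrt n$ and $\|\pi_kF_k\|_q\lesssim\vartheta$, so the conditional means add $O(\vartheta n^{-1/2})$. This proves the pointwise bounds.

For $|k-k'|\le h$, apply these bounds to the difference of the summands, with the indicator of a ball as kernel. Since $K$ is Lipschitz, they gain a factor $|k-k'|/h$. On each of $O(h^{-d})$ cubes of side $h$, Kolmogorov's continuity theorem then bounds in $L^q$ the supremum and the Hölder-$\frac12$ seminorm in the variable $k/h$. The maximum over cubes costs a factor $h^{-d/q}$, and $q$ is arbitrary. ∎

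**Lemma A.2.** *Let $\xi(x)$ be measurable, stationary, ergodic, integrable and centred. Let $v_n$ be bounded in $L^1$, with $\|v_n(\cdot+y)-v_n\|_1\to0$ for each $y$. Then $\mathbb E|\int v_n\xi|\to0$.*

*Proof.* Let $\bar\xi(x)$ be the average of $\xi$ over $x+[0,L]^d$. The shift condition gives $\mathbb E|\int v_n(\xi-\bar\xi)|\to0$. Also $\mathbb E|\int v_n\bar\xi|\le\|v_n\|_1\,\mathbb E|\bar\xi(0)|$, which is small for large $L$ by the mean ergodic theorem. ∎

Next let $C_n(t)$ be $M\times M$ correlation matrices, measurable and even in $t$. With an $\mathbb R^M$-valued white noise $\mathcal W$, define
$$\mathbb G(k)=(d_Kh^d)^{-1/2}\int_{t_d>0}\Big\{K\Big(\frac{t-k}h\Big)+K\Big(\frac{t+k}h\Big)\Big\}C_n(t)^{1/2}\,\mathcal W(dt). \tag{6}$$
Each coordinate has covariance $r\{(k-k')/h\}+r\{(k+k')/h\}$, where $r=K*K/d_K$.

**Lemma A.3.** *Suppose that the $C_n$ are deterministic and tend uniformly to the identity, and that $b_{n,j}\to b_j$ in $C(\mathcal K)$. Put $T_j^G=\sup_{\mathcal K}|\kappa_nb_{n,j}+\mathbb G_j|$. If $\tau_n\to\tau<\infty$, then jointly in $j$,*
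$$u_n(T_j^G-u_n)\Rightarrow G_j+\log\Big\{|\mathcal K|^{-1}\int_{\mathcal K}\cosh(\tau b_j)\Big\},$$
*with independent standard Gumbel variables $G_j$. If $\tau_n\to\infty$, then $(T_j^G-u_n)/\kappa_n\to\sup|b_j|$ in probability.*

*Proof.* We have $r(t)=1-\frac12t^\top\Lambda t+o(|t|^2)$ with $\Lambda$ positive definite, and $0\le r(t)<1$ for $t\ne0$. For a centred stationary Gaussian field with such a covariance, Theorem 7.1 of Piterbarg (1996) gives
$$\mathbb P\Big(\sup_{[0,L]^d}>u\Big)\sim L^d(2\pi)^{-(d+1)/2}(\det\Lambda)^{1/2}u^{d-1}e^{-u^2/2},\qquad u\to\infty.$$
On a cube of side $Lh$ meeting $\mathcal K$, the term $r\{(k+k')/h\}$ vanishes for small $h$, so this formula applies.

Let $\tau<\infty$ and fix real numbers $x_j$. By (2), the probability that $\pm(\kappa_nb_{n,j}+\mathbb G_j)$ exceeds $u_n+x_j/u_n$ on such a cube around $k$ is, uniformly,
$$\{1+o(1)\}\frac{(Lh)^d}{2|\mathcal K|}\exp\{-x_j\pm\tau b_j(k)\}. \tag{7}$$
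If two different choices of $(j,\pm)$ both give an exceedance in one cube, then a field $\pm\mathbb G_j(k)\pm\mathbb G_l(k')$ exceeds $2u_n-o(1)$. This field has variance at most $2+o(1)$ and bounded expected supremum. Borell's inequality bounds the probability by $\exp[-u_n^2\{1-o(1)\}]=o(h^d)$.

Pack $\mathcal K$ with cubes of side $Lh$, separated from each other and from $\{t_d=0\}$ by a fixed multiple of $h$. If this multiple is large enough, the restrictions of $\mathbb G$ to the cubes are independent. The rest of $\mathcal K$ is covered by cubes of side $h$ with total volume $O(1/L)+o(1)$. By (7), it contains an exceedance with probability $O(1/L)+o(1)$. Multiply over the independent cubes, then let $n\to\infty$ and $L\to\infty$. The probability of no exceedance tends to
$$\exp\Big\{-\sum_je^{-x_j}|\mathcal K|^{-1}\int_{\mathcal K}\cosh(\tau b_j)\Big\},$$
as claimed.

The same calculation shows that the supremum of $\mathbb G_j$, or of $-\mathbb G_j$, over $\mathcal K$ or over a fixed ball inside it is $u_n+O_P(1/u_n)$. If $\tau_n\to\infty$, then $1/u_n=o(\kappa_n)$. The triangle inequality gives the upper bound on $T_j^G$. For the lower bound, restrict to a ball on which $b_j$ or $-b_j$ is close to $\sup|b_j|$. ∎

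### Proof of Theorem 3.1

Let $\psi_L(w)=\frac12ww^\top\min(1,L/|w|^2)$, a bounded Lipschitz function. Mean-square continuity makes the variables $|W_t(x)|^2$, for $t$ near $k$, uniformly integrable. Hence replacing $\frac12W_tW_t^\top$ by $\psi_L(W_t)$ in $\mathsf U_k$ has an $L^1$ cost that vanishes as $L\to\infty$, uniformly in large $n$.

If $N\to\infty$, Lemma A.1 and (4) give $\mathsf U_k1\to1$ and $(\mathsf U_k-\pi_k)\psi_L(W_t)\to0$ in probability. By continuity and (4), $\pi_k\psi_L(W_t)-\int g_0\psi_L(W_k)\to0$ in $L^1$. By Lemma A.2, the last integral tends to $\mathbb E\psi_L(W_k)$. Letting $L\to\infty$ proves consistency.

Conversely, add the sites one at a time. Each creates a weighted pair with conditional probability at most $Cn(h/\lambda)^d=CN/n$. Along a subsequence on which $N$ is bounded, the probability of no weighted pair is eventually at least $(1-CN/n)^n$, which stays away from zero. ∎

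### Proof of Theorem 3.2

We prove a joint statement. Suppose that $(a_\lambda R_{\lambda,j})_{j<M}$ converges weakly to $(R_j)$, and put
$$B_{n,j}=a_\lambda\operatorname{tr}(AR_{\lambda,j})/\sigma,\qquad B_j=\operatorname{tr}(AR_j)/\sigma .$$
Set $E_0=\varphi(\breve\Gamma)-\varphi(\Gamma)$, $\hat s_0=\hat s$ and $T_{n,0}=T_n$. We show that (a) and (b) hold jointly for the $T_{n,j}$, with Gumbel variables independent of each other and of $(B_j)$. The theorem is the case $M=1$. All remainders below are uniform in the lags.

*Step 1: local variances.* By (C2) and Kolmogorov's theorem, there is a stationary field $H$ with all moments finite and the following property. For $t\in\mathcal K^+$ and $x'$ within a fixed distance of $x$, $H(x)$ bounds $1+|W_t(x')|^4$, $\iota_t(x')^2$, and the Hölder-$\eta/2$ constant of $t\mapsto\iota_t(x')^2$. Averages of powers of $H$ over $\{|x|\le C\lambda\}$ are $O_P(1)$.

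Define the matrix $V(t)$, which is even in $t$, by
$$V_{jl}(t)=\int g_t(x)\chi_j(x)\chi_l(x)\iota_t(x)^2\,dx .$$
By (4) and the Cauchy–Schwarz inequality,
$$\|V(t)-V(t')\|\le O_P(1)\,|t-t'|^{\eta/2}. \tag{8}$$
Lemma A.2 and (5) give $V(t)\to\sigma^2(t)I_M$ in probability for each $t$. By (8), the convergence is uniform.

*Step 2: linearization.* By (C3) and (3), $\varepsilon$ is bounded by a positive power of $h$. For small $\delta>0$, the quantities
$$e_n=a_\lambda^{-1}+h^2+h^{-\delta}\varepsilon^{1/2},\qquad \zeta_n=e_n+\lambda^{-1/2}+h^{\eta/2}$$
therefore tend to zero.

Let $L_j(k)=\mathsf U_k[\chi_j\{\frac12W_tW_t^\top-\Gamma(k)\}]$. The same expression with $\pi_k$ in place of $\mathsf U_k$ equals
$$\int K_h(t-k)R_{\lambda,j}(t)\,dt+\int K_h(t-k)\Big(\int g_t\chi_j\Big)\{\Gamma(t)-\Gamma(k)\}\,dt .$$
The first term is $R_{\lambda,j}(k)+o_P(a_\lambda^{-1})$, by tightness in $C(\mathcal K^+)$. The second is $O(h^2)$, because $K$ is even, $\Gamma$ is $C^2$, and $\int g_t\chi_j$ is Lipschitz in $t$. Lemma A.1 and (5) now give
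$$L_j=O_P(e_n),\qquad \mathsf U_k\chi_j=1_{\{j=0\}}+O_P(\zeta_n).$$

We have $\breve\Gamma-\Gamma=L_0/\mathsf U_k1$ and, for $j\ge1$,
$$E_j=\operatorname{tr}\big[\hat A\{L_j-(\mathsf U_k\chi_j)(\breve\Gamma-\Gamma)\}\big]/\mathsf U_k1 .$$
Thus $E_j=\operatorname{tr}(AL_j)+O_P(e_n\zeta_n)$ for all $j$, by Taylor's formula when $j=0$. In the part of $\operatorname{tr}(AL_j)$ given by $\mathsf U_k-\pi_k$, replace $A(k)$ and $\Gamma(k)$ by $A(t)$ and $\Gamma(t)$. By Lemma A.1 this costs $O_P(h^{1-\delta}\varepsilon^{1/2})$. Therefore
$$E_j(k)=a_\lambda^{-1}\{\sigma(k)B_{n,j}(k)+o_P(1)\}+(\mathsf U_k-\pi_k)(\chi_j\iota_t)+O_P(h^2+e_n\zeta_n). \tag{9}$$

For pairs with positive weight, $|\hat\iota_p(k)-\iota_{t_p}(x_p)|\le O_P(\zeta_n)(1+|D_p|^2)$. Lemma A.1 with kernel $K^2$, together with Step 1, yields
$$N_*\hat s_j^2(k)=V_{jj}(k)+O_P(\zeta_n). \tag{10}$$
In particular, all the statistics are defined with probability tending to one.

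By passing to subsequences, it suffices to treat separately the cases $N>a_\lambda^2h^{-c/2}$ and $N\le a_\lambda^2h^{-c/2}$.

*Step 3: the case $N>a_\lambda^2h^{-c/2}$.* By (3) and $a_\lambda^2\lesssim\lambda^d$, we have $\varepsilon\lesssim h^{c/2}a_\lambda^{-2}$. By (C5), $h^2=o(a_\lambda^{-1})$. For small $\delta$, (9) and (10) give
$$E_j/\hat s_j=\kappa_n\{B_{n,j}+o_P(1)\}.$$
Here $\kappa_n\gtrsim h^{-c/4}$, so $u_n=o(\kappa_n)$. Statements (b) and (c) follow.

*Step 4: independent blocks.* From now on, $N\le a_\lambda^2h^{-c/2}$. Then (C3) and (3) give
$$\lambda^d\gtrsim a_\lambda^2\ge h^{-c/2},\qquad N/n=(Nh^d\lambda^{-d})^{1/2}\lesssim h^{1/4}.$$
Call a term *negligible* if it is $O_P(h^{c'})$ for some $c'>0$. We have $N\varepsilon\lesssim1$, and $h^{-\delta}\zeta_n$ is negligible for small $\delta$. By (9), (10) and (C5),
$$\frac{E_j(k)}{\hat s_j(k)}=\kappa_nB_{n,j}(k)+S_j(k)+o_P(\kappa_n+u_n^{-1}), \tag{11}$$
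where
$$S_j(k)=\{N_*/V_{jj}(k)\}^{1/2}(\mathsf U_k-\pi_k)(\chi_j\iota_t).$$

Partition space into cubes $J$ of side $\ell=\lambda h^{c/(4d)}\gtrsim h^{-c/(4d)}$. Put $\vartheta=(\ell/\lambda)^d=h^{c/4}$. Only $O(1/\vartheta)$ cubes meet $\{|x|\le C\lambda\}$. Remove from each cube a boundary layer of fixed width, leaving a set $J^\circ$, so that a weighted pair with midpoint in $J^\circ$ has both sites in $J$. The layers have total volume $O(\lambda^d/\ell)$.

Use Lemma A.1 first to replace $\mathsf U_k$ by $\mathsf U_k^*$, and then to remove the layers. This shows that $S_j(k)$ differs negligibly from $\sum_JS_{J,j}(k)$, where
$$S_{J,j}(k)=\{N_*/V_{jj}(k)\}^{1/2}(\mathsf U_k^*-\pi_k)(1_{J^\circ}\chi_j\iota_t).$$
Given $Z$, these processes are centred. They are also independent across $J$, because they use disjoint parts of a Poisson process. Since $1/N\le\vartheta$, Lemma A.1 gives
$$\sum_J\mathbb E\Big(\sup_{j,k}|S_{J,j}(k)|^3\,\Big|\,Z\Big)=O_P(h^{-3\delta}\vartheta^{1/2}), \tag{12}$$
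which is negligible.

We compute the conditional covariance by the Mecke formula. Pairs with no common site contribute nothing. Pairs sharing exactly one site contribute at most
$$O_P(1)\,\frac Nn\,\lambda^{-d}\int_{|x|\le C\lambda}H(x)\,dx,$$
which is negligible. Identical and reversed pairs contribute, to the covariance between the coordinates $(j,k)$ and $(l,k')$,
$$\frac{1}{d_Kh^d\{V_{jj}(k)V_{ll}(k')\}^{1/2}}\int K\Big(\frac{t-k}h\Big)\Big\{K\Big(\frac{t-k'}h\Big)+K\Big(\frac{t+k'}h\Big)\Big\}V^\circ_{jl}(t)\,dt .$$
Here $V^\circ$ is $V$ with the integral restricted to $\bigcup J^\circ$, so that $V^\circ-V=O_P(1/\ell)$. Let $C_n(t)$ be the correlation matrix of $V(t)$. By (8), the conditional covariance differs negligibly from that of the field $\mathbb G$ in (6), with $\mathcal W$ independent of $Z$.

*Step 5: Gaussian replacement.* We use the smooth-maximum form of Lindeberg's method (Chatterjee 2005; Chernozhukov, Chetverikov and Kato 2013).

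Choose an $h^2$-net of $\mathcal K$ with $O(h^{-2d})$ points. The oscillations of $S_j$ at this scale are negligible by Lemma A.1 and (8). The same holds for $\mathbb G_j$, whose increments have $L^q$ norm $O(|k-k'|/h)$. The oscillations of $\kappa_nB_{n,j}$ are $o_P(\kappa_n)$ by tightness. We may therefore take all suprema over the net.

Condition on $Z$. With $b=\log^2(1/h)$, define
$$\Phi_j(y)=b^{-1}\log\sum_{k,\pm}\exp\big[\pm b\{\kappa_nB_{n,j}(k)+y_{j,k}\}\big],$$
where $k$ runs over the net. This differs from $\max_k|\kappa_nB_{n,j}(k)+y_{j,k}|$ by $O\{1/\log(1/h)\}=o(1/u_n)$. For $i=1,2,3$, the absolute values of its partial derivatives of order $i$ have sum $O(b^{i-1})$.

Let $\psi$ be a bounded function on $\mathbb R^M$ with three bounded derivatives, and set
$$\Psi(y)=\psi\Big[\Big(\frac{u_n\{\Phi_j(y)-u_n\}}{1+\tau_n}\Big)_{j<M}\Big].$$
The corresponding sums for $\Psi$ are bounded by a power of $\log(1/h)$.

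Replace the vectors $S_J$, one at a time, by independent Gaussian vectors with the same conditional covariances. The third moment of the maximum norm of each Gaussian vector is at most $C\log^{3/2}(1/h)$ times that of $S_J$. By Taylor's formula and (12), the total change in $\mathbb E(\Psi\mid Z)$ is negligible.

Next replace the Gaussian sum by $\mathbb G$. By Gaussian interpolation, the change is bounded by the largest difference of covariances times the sum of the absolute second derivatives of $\Psi$. By Step 4, this is negligible too.

Finally, $(B_{n,j})\Rightarrow(B_j)$, and $C_n\to I_M$ uniformly in probability. Lemma A.3 applies along every deterministic sequence with such limits. The extended continuous mapping theorem therefore applies to the conditional expectations, and (11) gives (a) and (b) jointly in $j$.

For (c), make the same replacements in a smooth function of the single coordinate $\{\kappa_nB_{n,0}(k)+y_{0,k}\}/(1+\kappa_n)$. Given $Z$, the variable $\mathbb G_0(k)$ is standard normal, which gives the stated limit. ∎

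### Proof of Proposition 3.3

In cases (i) and (ii) we prove the stronger statement (C6). We first establish three facts.

1. For all $q$, all $v\in L^1\cap L^2$, and some $\eta'>0$ not depending on $q$,
$$\Big\|\int vQ_t\Big\|_q\lesssim\|v\|_2,\qquad \Big\|\int v(Q_t-Q_{t'})\Big\|_q\lesssim\|v\|_2|t-t'|^{\eta'}.$$
2. The cross-covariance functions of the entries of $Q_t$ and $Q_{t'}$ are integrable.
3. For finitely many $t$, there are centred fields $Q_t^{(m)}$ with bounded fourth moments and a joint finite range of dependence, such that $\|\int v(Q_t-Q_t^{(m)})\|_2\le o(1)\|v\|_2$ as $m\to\infty$.

*Case (i).* Consider a centred field whose value at $x$ changes by at most $\Delta(x-y)$ in $L^q$, $q\ge2$, when $\xi_y$ is resampled. Reveal the $\xi_y$ in any order. By Burkholder's inequality, the squared $L^q$ norm of the integral of the field against $v$ is at most a constant times
$$\sum_y\Big\{\int|v(x)|\Delta(x-y)\,dx\Big\}^2\le\|v\|_2^2\,\Big(\int\Delta\Big)\sup_x\sum_y\Delta(x-y).$$
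For $Q_t$ take $\Delta(x)=C(1+|x|)^{-b}$. For $Q_t-Q_{t'}$ take the minimum of this function and $C|t-t'|^\eta$. Fact 1 follows.

The same martingale decomposition bounds covariances by $\sum_y\Delta(x-y)\Delta(x'-y)$, which gives Fact 2. For Fact 3, condition $Q_t(x)$ on the $\xi_y$ with $|y-x|\le m$. The $L^2$ error tends to zero uniformly in $x$, by periodicity and mean-square continuity. Apply the display with $\Delta(x)=C\min\{o(1),(1+|x|)^{-b}\}$.

*Case (ii).* Let $\xi,\xi'$ be jointly stationary centred Gaussian fields with spectral densities $\phi,\phi'$. By Wick's formula and Plancherel's theorem, the covariance function of $\xi\xi'$ has $L^1$ norm at most $C\|\phi\|_2\|\phi'\|_2$. Hence
$$\operatorname{Var}\int v\xi\xi'\lesssim\|v\|_2^2\|\phi\|_2\|\phi'\|_2 .$$
Increments have square-integrable spectral densities, so the same formulas give Fact 2. By (C2), at a small lag $y$ the squared $L^2$ norm of the density is $O(|y|^4+|y|^{2\eta})$. Since $W_t-W_{t'}$ is a sum of two increments of lag $(t-t')/2$, hypercontractivity gives Fact 1.

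Each $W_t$ is a moving average of a common white noise, with a transfer function in $L^2\cap L^4$. Approximating it in $L^4$ by transforms of smooth compactly supported kernels gives Fact 3.

*Conclusion in cases (i) and (ii).* By (4),
$$\|g_t\chi_j\|_2\lesssim\lambda^{-d/2},\qquad \|(g_t-g_{t'})\chi_j\|_2\lesssim\lambda^{-d/2}|t-t'|^{1/2}.$$
Fact 1 and Kolmogorov's criterion give tightness of $\lambda^{d/2}R_{\lambda,j}$. For fixed $y$, the Riemann–Lebesgue lemma gives
$$\lambda^d\int(g_t\chi_j)(x+y)(g_{t'}\chi_l)(x)\,dx\longrightarrow1_{\{j=l\}}\,\theta^{-2}\int f^4 .$$
By Fact 2 and dominated convergence, the covariances converge to those of independent copies of one process. Fact 3 and the central limit theorem for finitely dependent arrays make the finite-dimensional limits Gaussian. This proves (C6).

*Case (iii).* Put $v_t(u)=\lambda^dg_t(\lambda u)$. After rescaling frequencies by $\lambda$, the entries of $\lambda^{2-\beta}R_\lambda(t)$ have the joint law of fixed linear combinations of double Wiener–Itô integrals with kernel
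$$\hat v_t(\omega+\omega')\;\frac{\lambda\sin\{\omega\cdot t/(2\lambda)\}}{|\omega|^{(d+\beta)/2}}\;\frac{\lambda\sin\{\omega'\cdot t/(2\lambda)\}}{|\omega'|^{(d+\beta)/2}} .$$
For $\beta$ in the stated range,
$$\iint|\hat v(\omega+\omega')|^2(|\omega||\omega'|)^{2-d-\beta}\,d\omega\,d\omega'=C\int|\hat v(\omega)|^2|\omega|^{4-d-2\beta}\,d\omega\lesssim\|v\|_1^2+\|v\|_2^2 .$$
Also $v_t\to f^2/\theta$ in $L^1\cap L^2$. By dominated convergence the kernels converge in $L^2$, which gives the finite-dimensional limits. The same bound shows that increments in $t$ have $L^2$ norm $O(|t-t'|^{1/2})$. Hypercontractivity and Kolmogorov's criterion give tightness. ∎

### Proof of Theorem 4.1

Every subsequence has a further subsequence along which $\tau_n\to\tau\in[0,\infty]$. By (C6) and the joint form of Theorem 3.2, the variables
$$u_n(T_{n,j}-u_n)/(1+\tau_n),\qquad 0\le j<M,$$
then converge jointly to independent and identically distributed limits.

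Their common law has no atoms. For $\tau<\infty$, this follows from the independent Gumbel summand. For $\tau=\infty$, it is the law of $\sup|B|$. By Tsirelson (1975), the law of a Gaussian supremum can have an atom only at the lower end of its support. That endpoint is zero here, since zero belongs to the support of a centred Gaussian measure on $C(\mathcal K)$. It carries no mass, because some $B(k)$ has positive variance.

The rank of $T_{n,0}$ among the $M$ statistics is therefore asymptotically uniform, and $\mathbb P(T_{n,0}\le T_{(m)})\to m/M$. This limit does not depend on the subsequence. Tightness of the same variables gives the order of $T_{(m)}$. The last assertion was established in the proof of Proposition 3.3. ∎
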